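\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Routed Flow Matching:\\ Bottlenecks and Optimal Transport on General Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) on a constrained domain requires conditional probability paths that remain in the domain and are chosen before the data are seen.
We ask how close the resulting flow can be to optimal transport (OT), for any prior on any domain that is compact in its shortest-path metric.
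We show that the best worst-case ratio of kinetic energy to OT cost, at a given additive tolerance, equals a geometric bottleneck constant up to a factor polylogarithmic in the covering number.
This holds for arbitrary data if the conditional flux must also be Lipschitz in the data point.
With a variant of the constant, it holds for unrestricted conditional paths if the data have bounded density with respect to the prior.
The upper bounds are attained by routed flow matching, which keeps some mass on a multiscale system of routes where the conditional fluxes cancel.
An explicit version needs only independent samples of the two distributions. Its energy is $\tilde O(W^2/\delta)+O(\delta D^2)$ for any chosen $\delta\in(0,1/2]$, where $W$ is their Wasserstein distance and $D$ is the diameter.
For a worst-case prior, this trade-off is optimal on every such domain up to the polylogarithmic factor.
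\end{abstract}

\section{Introduction}
Flow-based generative models turn prior samples into data by following a learned velocity field.
Flow matching (FM) \citep{lipman} trains this field without simulation: one fixes a conditional probability path for each data point and regresses on its velocity.
These conditional paths determine the flow that is learned.
A standard measure of their quality is the kinetic energy of that flow \citep{shaul}. Its minimum is the optimal transport (OT) cost \citep{bb}, attained when particles follow shortest paths at constant speed.

When the data live on a constrained domain, the flow should stay in the domain as well \citep{lou}.
Reflected flow matching (RFM) \citep{xie} achieves this for an arbitrary prior, provided that confined conditional paths are available.
\citet{xie} construct them by hand for convex domains, a half annulus and a cup.
They observe that the last two constructions are not optimal transports and need more solver steps, and they leave the design on general domains open.
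Geodesics \citep{chen} and, on convex domains, mirror maps \citep{guan} supply further confined paths, but no guarantee relative to OT.

The difficulty is that one family of conditional paths must serve all data distributions.
Making each conditional path short is not enough: straight lines spend a fixed amount of energy even when the data distribution equals the prior.
\citet{shaul} minimize the energy within the class of Gaussian paths, which are not confined.
Minibatch couplings \citep{pooladian,tong,boite} approach OT as the batch grows, at worst-case rates that deteriorate with the dimension.
These works do not say what the best conditional paths on a given domain can achieve, or which feature of the domain decides this.

In this work, we show that the deciding feature is a \emph{bottleneck constant}, which compares the conductance between two sets with the prior mass that they hold near each other.
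It determines the best ratio of energy to OT cost, up to polylogarithmic factors, in two settings: arbitrary data with stable conditional paths, and data of bounded density with arbitrary conditional paths (Theorem~\ref{thm:main}).
The prior is arbitrary, and the domain need only be compact in its shortest-path metric.
In particular, we assume no convexity, boundary regularity or doubling condition.
The bottleneck constant examines one pair of sets at a time, and the main task is to find one design that handles all data at once.
We do this with \emph{routed flow matching}.
We also give a version with closed-form regression targets that depends on neither distribution (Theorem~\ref{thm:universal}), together with a lower bound for worst-case priors that extends to minibatch couplings (Theorem~\ref{thm:batch}).

\section{Background}

\subsection{Flow Matching on Constrained Domains}
Let $\Omega\subset\mathbb{R}^d$, and let $\rho(x,y)$ be the infimum of the lengths of curves in $\Omega$ from $x$ to $y$.
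Throughout, we assume that $(\Omega,\rho)$ is a compact metric space of diameter $D>0$.
Closures of bounded connected Lipschitz domains are examples.
The metric $\rho$ then induces the Euclidean topology, and constant-speed shortest curves, called geodesics, exist and can be selected measurably.
We write $W$ for the Wasserstein-2 distance of $\rho$, and $\|j\|$ for the total variation of a vector measure.
The letters $C$ and $c$ in estimates denote positive absolute constants.

A \emph{path} is a weakly continuous family $(p_t)_{t\in[0,1]}$ of probability measures on $\Omega$, together with a flux $j_t=v_tp_t$, such that
\begin{equation}\label{eq:ce}
\int\zeta\,\dif p_t-\int\zeta\,\dif p_s=\int_s^t\!\!\int\nabla\zeta\cdot\dif j_u\,\dif u,\qquad \zeta\in C^1(\mathbb{R}^d).
\end{equation}
This is the weak form of the continuity equation with the Neumann boundary condition used in RFM.
Given a prior $p_0$, a \emph{design} assigns measurably to each $y\in\Omega$ a path $(p_t(\cdot|y),j_t(\cdot|y))$ from $p_0$ to $\delta_y$, with $\int_0^1\|j_t(\cdot|y)\|\dif t$ bounded in $y$.
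For a data distribution $\mu$, the marginal path is
\begin{equation}
p_t^\mu=\int p_t(\cdot|y)\,\mu(\dif y),\qquad j_t^\mu=\int j_t(\cdot|y)\,\mu(\dif y),
\end{equation}
and FM learns the marginal velocity field $v_t^\mu=\dif j_t^\mu/\dif p_t^\mu$.

\subsection{Kinetic Energy}
Set $\cB(j;p)=\int|\dif j/\dif p|^2\dif p$ if $j\ll p$, and $\cB(j;p)=\infty$ otherwise.
This functional is nonincreasing in $p$ and subadditive under sums and integrals of pairs $(j,p)$.
It satisfies $\cB(aj;bp)=a^2b^{-1}\cB(j;p)$ and $\|j\|^2\le p(\Omega)\cB(j;p)$.
The kinetic energy of the marginal path is
\begin{equation}
\cE(\mu)=\int_0^1\cB(j_t^\mu;p_t^\mu)\,\dif t.
\end{equation}
By the superposition principle \citep[Theorem 8.2.1]{ags}, a path of finite energy consists of the time marginals of a random integral curve of $v_t$.
This curve stays in $\Omega$, so $W^2(p_0,p_t^\mu)\le\cE(\mu)$ for all $t$.
Moving an optimal coupling along geodesics gives a path of energy $W^2(p_0,\mu)$, but this requires knowing $\mu$.

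Fix a tolerance $0<\eps\le D/2$.
A design is \emph{$\Pi$-competitive} for $\mu$ if
\begin{equation}\label{eq:comp}
\cE(\mu)\le\Pi\,\big(W^2(p_0,\mu)+\eps^2\big).
\end{equation}
It is \emph{$\Pi$-stable} if its flux is Lipschitz in the data point at scales above $\eps$, in the sense that
\begin{equation}\label{eq:stable}
\int_0^1\|j_t(\cdot|y)-j_t(\cdot|y')\|\,\dif t\le\sqrt{\Pi}\,\big(\rho(y,y')+\eps\big),\qquad y,y'\in\Omega.
\end{equation}
For comparison, consider straight lines on a convex domain with $\mu=p_0$, and let $V$ be the trace of the covariance of $p_0$.
This trace is halved at $t=1/2$, so $\cE(p_0)\ge4(1-2^{-1/2})^2V\ge V/3$.
Straight lines therefore need $\Pi\ge V/(3\eps^2)$.

\subsection{Oblivious Routing and Modulus}
Choosing routes before the demand is known is called oblivious routing \citep{racke}.
For the Wasserstein-1 cost, tree embeddings give a logarithmic ratio on every finite metric space \citep{frt}.
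Our multiscale routes follow related constructions \citep{sherman,li} and the Lipschitz partitions of unity of \citet{leenaor}.
The quadratic cost behaves differently, because a flux is cheap only where there is mass to carry it.

Interpolating densities linearly with a flux of prescribed divergence is due to \citet{moser}, and was used for generation by \citet{rozen}.
Its energy is a negative Sobolev norm, which \citet{loeper} and \citet{peyre} compare with $W$ under density bounds.
Our bottleneck constant is built on the modulus of a curve family, which is known to characterize Poincar\'e inequalities on doubling spaces \citep{hk,keith}.
We pass from single pairs of sets to simultaneous routes by a flow--cut argument in the style of \citet{lr} and \citet{llr}.

\section{Proposed Method}
Let $\mathcal{Z}\subset\Omega$ be a smallest set such that every point of $\Omega$ is within distance $\eps$ of $\mathcal{Z}$, and put
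\[
n=|\mathcal{Z}|,\qquad\Lambda=\log(4n),\qquad L=\lceil\log_2(D/\eps)\rceil+1.
\]
Covering a longest geodesic requires $n\ge D/(2\eps)$, so $L\le C\Lambda$.
On a fixed Lipschitz domain, $\Lambda\sim d\log(1/\eps)$ as $\eps\to0$.

\subsection{The Bottleneck Constant}
An \emph{$r$-matching} is a nonnegative measure $T$ on $\{(x,x'):\rho(x,x')\le r\}$ whose two marginals are both at most $p_0$.
For $P\ge1$, let $\cN_P$ be the set of probability measures $\nu$ on $\Omega$ with $W^2(\nu,p_0)\le P\eps^2$.
This set is convex and weakly compact.

\begin{definition}[Bottleneck Constant]\label{def:beta}
For $\eta\in[1,\infty]$, let $\beta_\eta$ be the infimum of all $P\ge1$ with the following property.
Let $r\ge\eps$, let $T$ be an $r$-matching, and let $A,A'$ be Borel sets.
Let $g\ge0$ be continuous, with line integral $\int_\gamma g\ge1$ for every rectifiable curve $\gamma$ in $\Omega$ from $A$ to $A'$ of length at most $\eta\sqrt{P}\,r$.
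Then
\begin{equation}\label{eq:beta}
T(A\times A')\le Pr^2\sup_{\nu\in\cN_P}\int g^2\,\dif\nu.
\end{equation}
\end{definition}

The property persists when $P$ increases, and we show in Appendix~\ref{app:basic} that $1\le\beta_\infty\le\beta_1\le D/\eps$.
The infimum of $\int g^2\dif p_0$ over such $g$ is the modulus, or conductance, of the curves from $A$ to $A'$.
A straight channel of mass $a$ and length $r$ has conductance $a/r^2$.
Thus $\beta_\eta$ measures how far the domain falls short of such a channel, after a small rearrangement of the prior has been used to widen the bottleneck.
The constant $\beta_\infty$ allows arbitrarily long detours, while $\beta_1$ does not.

Let $\Pi_{\mathrm{st}}$ be the infimum of all $\Pi\ge1$ for which some design is $\Pi$-stable and $\Pi$-competitive for every $\mu$.
Let $\Pi_H$ be the infimum of all $\Pi\ge1$ for which some design, stable or not, is $\Pi$-competitive for every $\mu\le Hp_0$.
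Our main result determines both quantities (see Appendix~\ref{app:main} for the proof).

\begin{theorem}[Bottleneck Characterization]\label{thm:main}
Let $(\Omega,\rho)$ be compact, let $p_0$ be any prior on $\Omega$, and let $0<\eps\le D/2$ and $H\ge2$. Then
\begin{subequations}
\begin{align}
\beta_1/36&\le\Pi_{\mathrm{st}}\le C\Lambda^7\beta_1,\label{eq:main1}\\
\beta_\infty/9&\le\Pi_H\le CH\Lambda^7\beta_\infty.\label{eq:main2}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}\label{rem:gap}
With neither stability nor a density bound, the theorem places the best ratio between $\beta_\infty/9$ and $C\Lambda^7\beta_1$.
We do not determine it when $\beta_1$ is much larger than $\beta_\infty$.
\end{remark}

\subsection{Multiscale Routes}
We assign to each point a random route, in such a way that nearby points share most of their routes.
Let $R_k=2^k\eps$. For $1\le k<L$ and $z\in\mathcal{Z}$, set
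\begin{equation}
u^k_z(y)=\big(e^{-\Lambda\rho(y,z)/R_k}-e^{-\Lambda}\big)_+,\qquad
\chi^k_z(y)=\frac{u^k_z(y)^2}{\sum_{z'}u^k_{z'}(y)^2}.
\end{equation}
Let $\chi^L(y)$ be the point mass at one fixed element of $\mathcal{Z}$.
The \emph{labels} of $y$ are independent samples $z_k\sim\chi^k(y)$ for $1\le k\le L$. They satisfy $\rho(y,z_k)\le R_k$.

A \emph{leg} is a curve $\gamma:[0,1]\to\Omega$ with a weight $\tau\ge1$.
Its \emph{cost} is $\tau^{-1}\int_0^1|\dot\gamma_s|^2\dif s$, and its \emph{load} is the measure $\tau\int_0^1\delta_{\gamma_s}\dif s$.

\begin{definition}[Route System]
A route system with constant $\kappa\ge1$ assigns measurably to each $y$ a random curve $\gamma:[0,L]\to\Omega$, drawn jointly with the labels of $y$.
The curve consists of legs numbered $L-1,\dots,1,0$ with uniformly bounded weights, such that:
i) the law of $\gamma_0$ does not depend on $y$, and $\gamma_L=y$;
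ii) for $k\ge1$, leg $k$ has cost at most $\kappa R_k^2$, and its law given $(z_{k+1},z_k)$ does not depend on $y$;
iii) leg $0$ has cost at most $16\eps^2$.
\end{definition}

The simplest example is the \emph{geodesic system}, which joins $z_L,\dots,z_1,y$ by geodesics of weight one and has $\kappa=9$.
For any route system, let $\tau_s$ be the weight at time $s$.
For $h=(h_0,h_1)$ with $|h_0|+|h_1|\le1$, write $h(s)=h_0+h_1(1-s/L)$ and define
\begin{equation}
K_y=\frac1L\E\int_0^L\!\delta_{\gamma_s}\dif s,\quad
\bar K_y=\frac1L\E\int_0^L\!\tau_s\delta_{\gamma_s}\dif s,\quad
J^h_y=\E\int_0^L\!h(s)\dot\gamma_s\delta_{\gamma_s}\dif s.
\end{equation}
A subscript $\mu$ denotes the average over $y\sim\mu$.
Here $K_y$ is a probability measure, $K_y\le\bar K_y$ and $J_y^h\ll K_y$.
Integration by parts in $s$ gives
\begin{equation}\label{eq:div}
\int\nabla\zeta\cdot\dif J^h_y=h_0\zeta(y)+h_1\int\zeta\,\dif K_y-(h_0+h_1)\,\E\zeta(\gamma_0),
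\end{equation}
where the last term does not depend on $y$.
The routes may be as long as the diameter, but the difference of two averaged fluxes is controlled by the OT cost.

\begin{lemma}[Cancellation]\label{lem:cancel}
For every route system and all distributions $\mu,\mu'$ on $\Omega$,
\begin{equation}\label{eq:cancel}
\cB\big(J^h_\mu-J^h_{\mu'};\bar K_\mu+\bar K_{\mu'}\big)\le18\kappa L^2\Lambda^2W^2(\mu,\mu')+32L\eps^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix $1\le k<L$. Along a unit-speed curve, $|\dot u^k_z|\le(\Lambda/R_k)(u^k_z+e^{-\Lambda})$ almost everywhere.
Some point of $\mathcal{Z}$ is always within distance $R_k/2$, so $\|u^k\|_2\ge e^{-\Lambda/2}-e^{-\Lambda}\ge\sqrt n\,e^{-\Lambda}$.
Hence $\|\dot u^k\|_2\le(2\Lambda/R_k)\|u^k\|_2$, and $\sqrt{\chi^k}=u^k/\|u^k\|_2$ is $(2\Lambda/R_k)$-Lipschitz into $\ell_2$.

For $e=(z',z)$, let $w_e(y)=\chi^{k+1}_{z'}(y)\chi^k_z(y)$.
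The vector $\sqrt w$ is a tensor product of unit vectors, and so is $(3\Lambda/R_k)$-Lipschitz.
Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, with $0/0=0$,
\begin{equation}\label{eq:hell}
\sum_e\frac{(w_e(y)-w_e(y'))^2}{w_e(y)+w_e(y')}\le\frac{18\Lambda^2\rho(y,y')^2}{R_k^2}.
\end{equation}
By condition ii), leg $k$ contributes $\sum_ew_e(y)F_e$ to $J_y^h$ and $L^{-1}\sum_ew_e(y)\sigma_e$ to $\bar K_y$, where $F_e$ and $\sigma_e$ do not depend on $y$.
Subadditivity gives $\cB(F_e;\sigma_e)\le\kappa R_k^2$.
Take $\mu=\delta_y$ and $\mu'=\delta_{y'}$, and apply subadditivity over $k$ and $e$.
By \eqref{eq:hell}, each $k\ge1$ contributes at most $18\kappa L\Lambda^2\rho(y,y')^2$ to the left side of \eqref{eq:cancel}.
The two legs numbered $0$ contribute at most $16L\eps^2$ each.
The general case follows by integrating against an optimal coupling.
\end{proof}

\subsection{Construction of Conditional Probability Paths}
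To use Lemma~\ref{lem:cancel}, mass must be placed on the routes, which itself costs energy.
The next lemma chooses the legs so that the prior already supplies almost all of this mass (see Appendix~\ref{app:route} for the proof).

\begin{lemma}[Routing]\label{lem:route}
Let $1\le\eta<\infty$, $P>\beta_\eta$ and $r\ge\eps$, and let $T$ be an $r$-matching of total mass one.
There are $\nu\in\cN_P$ and a random leg with the following properties.
Its endpoints have joint law $T$, its weight is at most $\eta^2$, its cost is at most $C\Lambda^2Pr^2$, and its expected load is at most $C\Lambda\,\nu$.
\end{lemma}

Suppose now that $\bar K_{p_0}\le M\nu$ for a probability measure $\nu$ and some $M\ge2$.
Let $\lambda_t=\sin^2(\pi t/2)$, so that $\dot\lambda_t^2=\pi^2\lambda_t(1-\lambda_t)$.
The central step of routed flow matching is the conditional path
\begin{subequations}\label{eq:path}
\begin{align}
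p_t(\cdot|y)&=\frac12\nu+\frac{1-\lambda_t}{2}p_0+\frac{\lambda_t}{2}\delta_y+\frac{\lambda_t(1-\lambda_t)}{M}\big(K_y-K_{p_0}\big),\\
j_t(\cdot|y)&=\dot\lambda_t\big(J^h_y-J^h_{p_0}\big),\qquad h=\Big(\frac12,\frac{1-2\lambda_t}{M}\Big).
\end{align}
\end{subequations}
It converts half of the prior into data, and its marginal flux vanishes when $\mu=p_0$.
Repeating this step gives a design (see Appendix~\ref{app:design} for the proof).

\begin{lemma}\label{lem:design}
Suppose a route system with constant $\kappa$ satisfies $\bar K_{p_0}\le M\nu$ as above. Then there is a design with the following properties.
i) If all weights equal one, the design is $C\kappa\Lambda^4$-stable, and for every $\mu$,
\begin{equation}\label{eq:design}
\cE(\mu)\le CW^2(\nu,p_0)+CM\kappa\Lambda^4\big(W^2(p_0,\mu)+\eps^2\big).
\end{equation}
ii) For arbitrary weights, \eqref{eq:design} holds for every $\mu\le Hp_0$ with $HM$ in place of $M$.
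\end{lemma}

\begin{remark}
These paths can have singular parts. If $\Omega$ is the closure of a Lipschitz domain, one can push them into the interior by a map that is $C^1$-close to the identity, and then convolve with a narrow mollifier.
The first operation increases the energy by a factor arbitrarily close to one, and the second does not increase it.
This gives spatially smooth densities and fluxes with slightly blurred endpoints, much as the parameter $\sigma_{\min}$ does in RFM.
\end{remark}

\subsection{Training with Independent Samples}
The geodesic system gives an explicit method that only needs samples of the prior.
Fix $\delta\in(0,1/2]$, take $\eps=\delta^2D$, and let $Q_x=(1-\delta)\delta_x+\delta K_x$.
For a prior sample $x$ and a data sample $y$, we join $\delta_x$ to $\delta_y$ in three phases of equal duration.
The first moves $\delta_x$ to $Q_x$ along geodesics, and the third moves $Q_y$ to $\delta_y$ in the same way.
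The second, written on a unit time interval, is
\begin{equation}\label{eq:two}
p_t(\cdot|x,y)=(1-\lambda_t)Q_x+\lambda_tQ_y,\qquad
j_t(\cdot|x,y)=\dot\lambda_t\big(J^h_y-J^h_x\big),
\end{equation}
with $h=(1-\delta,\delta)$.
Algorithm~\ref{alg} returns a point $X$ of law $p_t(\cdot|x,y)$ and a regression target $V$ with $\E[V\delta_X]=j_t(\cdot|x,y)$.
It solves neither an ODE nor an OT problem.

\begin{algorithm}[t]
\caption{Training Sample for the Path \eqref{eq:two}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} A prior sample $x$; a data sample $y$; a time $t\in(0,1)$.
\STATE Select $y$ with probability $\lambda_t$, and $x$ otherwise;
\STATE With probability $1-\delta$, {\bfseries return} the selected point and $V=0$;
\STATE Draw a route $\gamma$ of the selected point and a uniform $s\in[0,L]$;
\STATE Let $k$ be the number of the leg containing $s$;
\IF{$k\ge1$}
\STATE $(w,w')\leftarrow(w_e(x),w_e(y))$, where $e=(z_{k+1},z_k)$;
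\ELSE
\STATE $(w,w')\leftarrow(0,1)$ if $y$ was selected, and $(1,0)$ otherwise;
\ENDIF
\STATE {\bfseries return} $X=\gamma_s$ and $V=\dot\lambda_t\,\dfrac{L-\delta s}{\delta}\,\dfrac{w'-w}{(1-\lambda_t)w+\lambda_tw'}\,\dot\gamma_s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Universal Bound]\label{thm:universal}
Let $(\Omega,\rho)$ be compact and $\delta\in(0,1/2]$, and evaluate $\Lambda$ at $\eps=\delta^2D$.
For all $p_0$ and $\mu$ on $\Omega$, the three-phase path averaged over independent $x\sim p_0$ and $y\sim\mu$ has energy
\begin{equation}
\cE(\mu)\le\frac{C\Lambda^4}{\delta}W^2(p_0,\mu)+C\delta D^2.
\end{equation}
\end{theorem}
\begin{proof}
The first and third phases each have energy at most $\delta D^2$ on a unit time interval.
By \eqref{eq:div}, the second satisfies \eqref{eq:ce}.
Its marginal measure is at least $\delta\lambda_t(1-\lambda_t)(K_{p_0}+K_\mu)$, and its marginal flux is $\dot\lambda_t(J^h_\mu-J^h_{p_0})$.
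Lemma~\ref{lem:cancel} bounds its energy by $\pi^2\delta^{-1}(162L^2\Lambda^2W^2(p_0,\mu)+32L\delta^4D^2)$.
Concatenation multiplies the sum by three. We conclude with $L\le C\Lambda$ and $L\delta^2\le1$.
\end{proof}

The product of the multiplicative and additive losses in Theorem~\ref{thm:universal} is $C\Lambda^4D^2$.
To state the converse, define a \emph{batch design} of size $B$ as a design that assigns to $(y_1,\dots,y_B)$ a path from $p_0$ to $B^{-1}\sum_i\delta_{y_i}$, with marginals averaged over $\mu^{\otimes B}$.
Minibatch couplings have this form once the prior samples are averaged out.

\begin{theorem}\label{thm:batch}
Suppose $\Omega$ contains $m\ge2$ points at mutual distance at least $3s>0$.
There is a finitely supported prior with the following property.
If a batch design of size $B$ satisfies $\cE(\mu)\le\Pi W^2(p_0,\mu)+\Delta$ for all $\mu$, with $\Pi\ge1$, then
\begin{equation}
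\Pi\Big(\Delta+\frac{s^2}{m}\binom B2\Big)\ge\frac{s^2}{256}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:batch}.
Taking $B=1$, $m=2$ and $s=D/3$ gives $\Pi\Delta\ge cD^2$ on every domain.
For a worst-case prior, Theorem~\ref{thm:universal} is therefore optimal up to the factor $\Lambda^4$.
On the hypercube, the Gilbert--Varshamov bound allows $s=D/6$ and $m\ge e^{d/8}$.
There, $\Pi\Delta\ge cD^2$ persists for all batch sizes $B\le e^{d/32}$, as long as $\Delta\ge e^{-d/16}D^2$.

\section{Examples}

\begin{example}[Convex Domain, Half Annulus and Cup]
Let $F$ be a $\xi$-bi-Lipschitz map from a convex body onto $(\Omega,\rho)$, with $\xi\ge1$.
Suppose $\xi^{-1}F_\#q\le p_0\le\xi F_\#q$ for a log-concave probability density $q$ on that body.
Then $\beta_1\le4\xi^6$ for every $\eps$.
This covers the domains of \citet{xie} with their uniform and truncated Gaussian priors.

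To see the bound, let $a=T(A\times A')$, and pull back the two marginals of $T|_{A\times A'}$ by $F$.
Both are at most $\xi q$.
So is their displacement interpolation, by the Jacobian formula of \citet{mccann} and the log-concavity of $q$ and of the determinant.
Mapping it forward gives a measure of mass $a$ on curves from $A$ to $A'$, with total energy at most $\xi^4ar^2$ and time marginals at most $\xi^2p_0$.
For $P=4\xi^6$, at least three quarters of these curves have length at most $\sqrt P\,r$.
The Cauchy--Schwarz inequality gives $3a/4\le\xi^3r(a\int g^2\dif p_0)^{1/2}$, which implies \eqref{eq:beta}.
\end{example}

\begin{example}[Dumbbell]
Join two unit squares by a central corridor of length one and width $w\le1$, and let $p_0$ be uniform.
Let $A,A'$ be the squares. They admit a $4$-matching of mass at least $1/3$.
Choose an admissible $g\le4$ supported in the middle third of the corridor.
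Every $\nu\in\cN_P$ gives that set mass at most $w+9P\eps^2$, so \eqref{eq:beta} forces
\[
\beta_\infty\ge c\min(1/w,\,1/\eps).
\]
For $w\le\eps$, every design thus has ratio at least $c/\eps$, even for data with $\mu\le2p_0$.
The general bound $\beta_1\le D/\eps$ is therefore sharp up to a constant, already for simply connected polygons with the uniform prior.
\end{example}

\begin{example}[Choosing the Prior]
RFM leaves the prior free, and this freedom can remove all bottlenecks.
Given any distribution $q$ on $\Omega$ and $\delta\in(0,1/2]$, let
\[
p_0=(1-\delta)\sum_{i\ge0}\delta^iqK^i,
\]
where $K$ is the Markov kernel $y\mapsto K_y$ of the geodesic system.
Then $p_0$ is within $\delta$ of $q$ in total variation, and $K_{p_0}\le p_0/\delta$.
Lemma~\ref{lem:design} with $\nu=p_0$ gives a design that is $(C\Lambda^4/\delta)$-competitive for every $\mu$.
Here the OT cost is measured from the modified prior $p_0$.
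\end{example}

\section{Conclusion}
We studied the design of conditional probability paths on domains that are compact in their shortest-path metric.
For stable designs, and for data of bounded density, a bottleneck constant determines how close flow matching can come to OT, up to polylogarithmic factors.
Routed flow matching attains these bounds by placing mass where the conditional fluxes cancel.
Its explicit version works from independent samples and has a nearly optimal worst-case trade-off between multiplicative and additive loss.

\paragraph{Limitations}
i) The characterization leaves the gap described in Remark~\ref{rem:gap}.
ii) The powers of $\Lambda$ are not optimized, and $\Lambda$ grows with the dimension. The bounds improve on the trivial energy $D^2$ only when $W(p_0,\mu)$ is well below $D$.
iii) The net can be exponentially large in $d$, and Lemma~\ref{lem:route} is proved by duality, so we do not claim an efficient algorithm in high dimension.
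iv) We bound the energy of the exact marginal flow. Estimation error, solver cost and empirical performance remain to be studied.

\appendix
\section{Theoretical Results}

\subsection{Basic Properties of the Bottleneck Constant}\label{app:basic}
We prove
\begin{equation}\label{eq:basic}
\beta_\infty\le\beta_1\le D/\eps,\qquad\beta_{D/\eps}\le4\beta_\infty.
\end{equation}
The first inequality holds because increasing $\eta$ leaves fewer admissible functions $g$.

Let $T,A,A',g$ be as in Definition~\ref{def:beta}, let $a=T(A\times A')$, and let $\theta\in(0,1]$.
For each pair $(x,x')$ in $T|_{A\times A'}$, move a fraction $\theta$ of its mass from $x$ to a uniform point on the geodesic from $x$ to $x'$.
Each such geodesic has length at most $r$, so $1\le\int_\gamma g\le r(\int_0^1g(\gamma_s)^2\dif s)^{1/2}$.
The measure $\nu$ obtained from $p_0$ in this way satisfies
\begin{equation}\label{eq:spread}
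W^2(\nu,p_0)\le\theta a\min(r,D)^2,\qquad\int g^2\dif\nu\ge\theta a/r^2.
\end{equation}
Taking $\theta=\eps/D$ proves \eqref{eq:beta} with $P=D/\eps$.
Taking $\theta=1$ shows that \eqref{eq:beta} holds for every $P\ge1$ whenever $a\min(r,D)^2\le\eps^2$.

For the last inequality, let $P>\beta_\infty$ and $\eta=D/\eps$. We verify the defining property of $\beta_\eta$ at $4P$.
We may assume $a>\eps^2/D^2$.
If $g$ is admissible for curves of length at most $\ell=2\eta\sqrt P\,r$, then $g+1/\ell$ is admissible for all curves. Hence
\[
\sqrt a\le\sqrt P\,r\sup_{\nu\in\cN_P}\|g\|_{L^2(\nu)}+\frac{\eps}{2D}.
\]
The last term is less than $\sqrt a/2$, which gives \eqref{eq:beta} at $4P$.

\subsection{Proof of Lemma \ref{lem:route}}\label{app:route}
We use the padded decomposition theorem \citep{bartal,frt} in the following form.
There is an absolute $C_0\ge1$ such that, for every $\ell>0$, every $n$-point metric space has a random partition into parts of diameter at most $\ell/2$ in which each point is \emph{padded} with probability at least $3/4$.
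Padded means that the ball of radius $\ell/(2C_0\Lambda)$ around the point lies in one part.

Set $\ell=32C_0\Lambda\sqrt P\,r$, so that the padding radius is $16\sqrt P\,r$.
Let $\mathcal{L}$ be the set of legs with weight in $[1,\eta^2]$ and cost at most $\ell^2$.
It is compact by the Arzel\`a--Ascoli theorem and lower semicontinuity of the cost.
It contains all geodesics of length at most $r$ with weight one.
For continuous $G\ge0$ and $\rho(x,x')\le r$, define
\[
S(G)=\sup_{\nu\in\cN_P}\int G\,\dif\nu,\qquad
f_G(x,x')=\min_{\substack{(\gamma,\tau)\in\mathcal{L}\\ \gamma_0=x,\ \gamma_1=x'}}\tau\int_0^1G(\gamma_s)\,\dif s.
\]

\paragraph{Step 1: a weighted metric.}
Let $\rho_G(x,x')$ be the infimum of $\int_\gamma\sqrt{\eta^{-2}+G}$ over curves in $\Omega$ from $x$ to $x'$.
Suppose $G(x)\le1$ and $\rho_G(x,x')<\ell$.
Traverse a curve of weighted length at most $\ell$ with speed $\ell\sqrt{\eta^{-2}+G}$.
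This takes time at most $\eta^2$. The time integral of the squared speed is at most $\ell^2$, and the time integral of $G$ is at most $1$.
If the duration is less than one, first wait at $x$ for the remaining time, which adds at most $1$ to the integral of $G$.
Rescale time to $[0,1]$ and take the original duration as the weight.
The resulting leg lies in $\mathcal{L}$ and shows that $f_G(x,x')\le2$.
Since $p_0(G>1)\le S(G)$, we obtain
\begin{equation}\label{eq:step1}
T(f_G>2)\le S(G)+T(\rho_G\ge\ell).
\end{equation}

\paragraph{Step 2: reduction to one pair of sets.}
Let $z(x)$ be a nearest point of $\mathcal{Z}$ to $x$, and let $\gamma^x$ be the geodesic from $x$ to $z(x)$.
Call $x$ \emph{good} if $\int_0^1G(\gamma^x_s)\dif s\le1$.
For $x\sim p_0$ and uniform $s$, the law of $\gamma^x_s$ lies in $\cN_P$.
The points that are not good therefore have $p_0$-mass at most $S(G)$.
A good point satisfies $\rho_G(x,z(x))\le2\eps\le2\sqrt P\,r$.

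Draw a padded partition of $(\mathcal{Z},\rho_G)$ and give its parts independent fair signs.
Let $A$ consist of the good points $x$ for which $z(x)$ is padded and has sign $+$. Define $A'$ in the same way with sign $-$.
If $x,x'$ are good and $\rho_G(x,x')\ge\ell$, then $\rho_G(z(x),z(x'))>\ell/2$, so these two net points lie in different parts.
Both are padded with probability at least $1/2$.
Thus $(x,x')\in A\times A'$ with probability at least $1/8$, and some outcome satisfies
\begin{equation}\label{eq:step2}
8\,T(A\times A')\ge T(\rho_G\ge\ell)-2S(G).
\end{equation}
By padding, $\rho_G(A,A')\ge12\sqrt P\,r$.
Since $\sqrt{\eta^{-2}+G}\le\eta^{-1}+\sqrt G$, every curve from $A$ to $A'$ of length at most $\eta\sqrt P\,r$ has $\int_\gamma\sqrt G\ge11\sqrt P\,r$.
Therefore $g=\sqrt G/(\sqrt P\,r)$ is admissible in Definition~\ref{def:beta}, and $T(A\times A')\le S(G)$.
Together with \eqref{eq:step1} and \eqref{eq:step2}, this gives $T(f_G>2)\le11S(G)$.
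Both $f_G$ and $S(G)$ are homogeneous in $G$, so
\begin{equation}\label{eq:weak}
T(f_G>u)\le22\,S(G)/u,\qquad u>0.
\end{equation}

\paragraph{Step 3: duality.}
For every $x\in\Omega$, the measure $(1-\eps^2/D^2)p_0+(\eps^2/D^2)\delta_x$ belongs to $\cN_P$.
Hence $f_G\le\max G\le(D/\eps)^2S(G)$.
Integrating \eqref{eq:weak} between $S(G)$ and this bound gives
\begin{equation}\label{eq:strong}
\int f_G\,\dif T\le M_0S(G),\qquad M_0=1+44\log(D/\eps)\le C\Lambda.
\end{equation}
Let $\Gamma$ range over the laws on $\mathcal{L}$ with endpoint law $T$, and let $\sigma_\Gamma$ denote the expected load.
The measures $M_0\nu-\sigma_\Gamma$, with $\nu\in\cN_P$, form a nonempty, convex and weakly compact set.
Suppose that it contains no nonnegative measure.
Strict separation from the cone of nonnegative measures then yields a continuous $G\ge0$ with
\[
M_0S(G)<\min_\Gamma\int G\,\dif\sigma_\Gamma=\int f_G\,\dif T,
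\]
where the equality follows by measurable selection of minimizing legs.
This contradicts \eqref{eq:strong}. Hence $\sigma_\Gamma\le M_0\nu$ for some $\Gamma$ and $\nu$. \qed

\subsection{Proof of Lemma \ref{lem:design}}\label{app:design}
Write $b_t=\lambda_t(1-\lambda_t)/M$.
Since $K_{p_0}\le\bar K_{p_0}\le M\nu$, we have $b_tK_{p_0}\le\nu/4$.
The measure in \eqref{eq:path} therefore has mass one and satisfies
\begin{equation}\label{eq:pos}
p_t(\cdot|y)\ge\nu/4+b_tK_y\ge b_t\big(K_{p_0}+K_y\big).
\end{equation}
In particular, it is nonnegative, and $j_t(\cdot|y)\ll p_t(\cdot|y)$ for $0<t<1$.
The continuity equation follows from \eqref{eq:div}.

Let $E_\mu=C\kappa\Lambda^4(W^2(p_0,\mu)+\eps^2)$ be an upper bound for the right side of \eqref{eq:cancel} with $\mu'=p_0$.
If all weights equal one, then $\bar K=K$, and \eqref{eq:pos} gives
\[
\cB(j_t^\mu;p_t^\mu)\le\dot\lambda_t^2b_t^{-1}E_\mu=\pi^2ME_\mu.
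\]
For arbitrary weights and $\mu\le Hp_0$, we instead use
\[
p_t^\mu\ge\frac\nu4\ge\frac{\bar K_{p_0}}{4M}\ge\frac{\bar K_\mu+\bar K_{p_0}}{8HM},
\]
which gives $\cB(j_t^\mu;p_t^\mu)\le2\pi^2HME_\mu$.

A \emph{round} has three phases of equal duration.
First move half of $p_0$ to $\nu/2$ by optimal transport.
Then follow \eqref{eq:path} to $(\nu+\delta_y)/2$.
Finally move $\nu/2$ back to $p_0/2$.
A round joins $p_0$ to $(p_0+\delta_y)/2$, and its marginal energy satisfies the claimed bounds.

For $i=0,1,\dots$, multiply the measure and flux of a round by $2^{-i}$, add the stationary mass $(1-2^{-i})\delta_y$, and run the result in time $\frac14(\frac34)^i$.
These paths concatenate to a path from $p_0$ to $\delta_y$ on $[0,1]$.
Its marginal energy is at most $\sum_i4(2/3)^i=12$ times that of one round.

It remains to check stability when all weights equal one.
Only the second phase of a round has a flux that depends on $y$.
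By Lemma~\ref{lem:cancel},
\[
\|J^h_y-J^h_{y'}\|^2\le2\,\cB\big(J^h_y-J^h_{y'};K_y+K_{y'}\big)\le C\kappa\Lambda^4\big(\rho(y,y')+\eps\big)^2.
\]
The left side of \eqref{eq:stable} is unchanged by time rescaling.
Since $\int_0^1\dot\lambda_t\dif t=1$ and $\sum_i2^{-i}=2$, the design is $C\kappa\Lambda^4$-stable. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\paragraph{Upper bounds.}
Fix a finite $\eta\ge1$ and $P>\beta_\eta$.
Given the labels of $y$, draw independent points $x_k$, $1\le k\le L$, with laws
\[
\frac{\chi^k_{z_k}(x)\,p_0(\dif x)}{\int\chi^k_{z_k}\dif p_0}.
\]
If the denominator vanishes, take $x_k=z_k$.
Then $\rho(x_k,y)\le2R_k$, and $x_L\sim p_0$ for every $y$.
If $y\sim p_0$, then every $x_k$ has law $p_0$, because $\sum_z\chi^k_z=1$.
In that case the law $T_k$ of $(x_{k+1},x_k)$ is a $6R_k$-matching of mass one.

Apply Lemma~\ref{lem:route} to each $T_k$, obtaining a random leg and a measure $\nu_k\in\cN_P$.
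For every $y$, draw leg $k$ from the conditional law of that leg given the endpoints $(x_{k+1},x_k)$.
On the $T_k$-null set where this conditional law lacks the required properties, use the geodesic with weight one.
Let leg $0$ be the geodesic from $x_1$ to $y$, with weight one and length at most $4\eps$.
This defines a route system with $\kappa\le C\Lambda^2P$ and weights at most $\eta^2$.

For $y\sim p_0$, leg $k\ge1$ has expected load at most $C\Lambda\nu_k$.
The expected load $\sigma_0$ of leg $0$ satisfies $W(\sigma_0,p_0)\le4\eps$.
Thus $\sigma_0\le16\nu_0$, where $\nu_0=(15p_0+\sigma_0)/16\in\cN_P$.
Averaging over the legs gives
\[
\bar K_{p_0}\le C\Lambda\nu,\qquad\nu=\frac1L\sum_{k=0}^{L-1}\nu_k\in\cN_P.
\]
For $\eta=1$, all weights equal one, and Lemma~\ref{lem:design}~i) gives $\Pi_{\mathrm{st}}\le C\Lambda^7P$.
For $\eta=D/\eps$, Lemma~\ref{lem:design}~ii) gives $\Pi_H\le CH\Lambda^7P$.
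Letting $P$ decrease to $\beta_\eta$ and using \eqref{eq:basic} proves both upper bounds.

\paragraph{Lower bounds.}
We use the flow decomposition theorem of \citet{smirnov}; see also \citet[Section 4.2]{sant}.
Let $F$ be a finite vector measure on $\Omega$, and let $\alpha,\alpha'$ be mutually singular finite measures on $\Omega$ with $\int\nabla\zeta\cdot\dif F=\int\zeta\,\dif(\alpha'-\alpha)$ for all $\zeta\in C^1(\mathbb{R}^d)$.
Then there is a measure $\Gamma$ on rectifiable curves, with initial law $\alpha$ and final law $\alpha'$, such that
\begin{equation}\label{eq:smirnov}
\int\Big(\int_\gamma f\Big)\Gamma(\dif\gamma)\le\int f\,\dif|F|\qquad\text{for all Borel }f\ge0.
\end{equation}
Taking $f=\mathbf 1_{\Omega^c}$ shows that these curves stay in $\Omega$.

Suppose a design is $\Pi$-competitive for all $\mu\le2p_0$, with $\Pi\ge1$.
Then $\cE(p_0)\le\Pi\eps^2$, so $\nu=\int_0^1p_t^{p_0}\dif t$ belongs to $\cN_\Pi$.
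Let $T,A,A',g$ be as in Definition~\ref{def:beta}, and let $a=T(A\times A')$.
The sets $A,A'$ are disjoint, since a constant curve has line integral zero.
By \eqref{eq:spread}, we may assume $ar^2>\eps^2$.

Let $\alpha,\alpha'$ be the marginals of $T|_{A\times A'}$, and set $\mu=p_0-\alpha+\alpha'$.
Then $\mu\le2p_0$ and $W^2(p_0,\mu)\le ar^2$. It follows that
\[
p_t^\mu\le2p_t^{p_0},\qquad\cE(\mu)\le2\Pi ar^2,\qquad\cE(p_0)\le\Pi ar^2.
\]
The measure $F=\int_0^1(j_t^\mu-j_t^{p_0})\dif t$ satisfies the hypothesis of the decomposition theorem.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int g\,\dif|F|\le\Big(\sqrt{2\cE(\mu)}+\sqrt{\cE(p_0)}\Big)\|g\|_{L^2(\nu)}\le3r\sqrt{\Pi a}\,\|g\|_{L^2(\nu)}.
\end{equation}
If $\eta=\infty$, then \eqref{eq:smirnov} bounds the left side below by $a$.
This gives \eqref{eq:beta} with $P=9\Pi$, and proves the lower bound in \eqref{eq:main2}.

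Now suppose the design is also $\Pi$-stable, and take $\eta=1$ and $P=36\Pi$.
Integrating \eqref{eq:stable} against $T|_{A\times A'}$ gives $\|F\|\le2\sqrt\Pi\,ar$.
By \eqref{eq:smirnov} with $f=1$, curves of $\Gamma$-mass at least $a/2$ have length at most $4\sqrt\Pi\,r\le\sqrt P\,r$.
The left side of \eqref{eq:cs} is therefore at least $a/2$.
This gives \eqref{eq:beta} with $P=36\Pi$, and proves the lower bound in \eqref{eq:main1}. \qed

\subsection{Proof of Theorem \ref{thm:batch}}\label{app:batch}
Pair each of the $m$ given points with a point at distance $s$ from it, chosen on a geodesic toward another given point.
The resulting $2m$ atoms are at mutual distance at least $s$.
Let $p_0$ be uniform on them, and let $U$ be the set of points at distance at least $s/4$ from every atom.
Since $W^2(p_0,p_t^{p_0})\le\cE(p_0)\le\Delta$, we have $p_t^{p_0}(U)\le16\Delta/s^2$ for all $t$.

Choose one atom from each pair independently and uniformly, and let $\mu$ be uniform on the chosen atoms.
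Then $W^2(p_0,\mu)\le s^2/2$.
The measures $\E[\mu^{\otimes B}]$ and $p_0^{\otimes B}$ agree on batches whose entries belong to different pairs.
The remaining batches have probability at most $\binom B2/m$.
Hence some choice of $\mu$ satisfies
\[
u:=\int_0^1p_t^\mu(U)\,\dif t\le\frac{16\Delta}{s^2}+\frac1m\binom B2.
\]
Represent this marginal path by a random curve, using the superposition principle.
With probability $1/2$, the curve starts at an atom outside the support of $\mu$, and so it must end at a different atom.
It lies in $U$ whenever its distance from the start is between $s/4$ and $3s/4$.
Such a curve therefore travels a length of at least $s/2$ inside $U$. Consequently,
\[
\frac s4\le\int_0^1\!\!\int_U|v_t^\mu|\,\dif p_t^\mu\,\dif t\le\sqrt{u\,\cE(\mu)}.
\]
If $\Delta>s^2/2$, the theorem is immediate.
Otherwise $\cE(\mu)\le\Pi s^2$, so $\Pi u\ge1/16$, and the bound on $u$ gives the claim. \qed

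\end{document}
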